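# A Generalized Variance Portmanteau Test for Gaussian Vector Autoregressions of Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinant portmanteau test is derived for a stationary Gaussian VAR($p$) model whose dimension $k$ may be proportional to the series length $n$. The unknown coefficient matrices need be neither sparse nor of low rank. It is assumed that the order and the number of lags are fixed, that the model is uniformly stable, and that $k/n$ stays below an explicit bound.

The test rests on an exact result. When independent Fourier ordinates are generated at frequencies drawn from a certain determinantal law, the sample partial autocorrelation matrices beyond lag $p$ are independent and give Wilks' distribution, whatever the coefficients. A randomized, data-based thinning of the Fourier frequencies reproduces this law asymptotically. It yields a test with uniformly correct asymptotic size, confidence intervals for the generalized variance of the innovations and, when $k/n$ stays away from zero, a Tracy–Widom limit. Without thinning the size can tend to one.

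Among Gaussian alternatives satisfying the same stability and dimension conditions, the test is consistent whenever the extra lags reduce the log generalized variance by more than order $k/n$. No test can improve this rate.

## 1 Introduction

A $k$-dimensional Gaussian VAR($p$) series with mean zero is the stationary solution of
$$\Phi(B)Z_t=a_t,\qquad \Phi(z)=I-\Phi_1z-\cdots-\Phi_pz^p, \tag{1}$$
where $B$ is the backshift operator and the $a_t$ are independent $N(0,\Sigma)$ with $\Sigma$ nonsingular. Write
$$D(z)=\det\Phi(z)=\prod_{i=1}^{kp}(1-\lambda_iz),\qquad |\lambda_i|<1 .$$
Given $Z_1,\dots,Z_n$, the null hypothesis is that eqn. (1) holds for some $\Phi$ and $\Sigma$. A portmanteau check looks for predictability remaining at lags $p+1,\dots,m$. The integers $m>p\ge0$ are fixed throughout.

For fixed $k$ the coefficients are estimated consistently, and their effect on a diagnostic check can be removed by simulating the fitted model. That argument is lost when $k$ is proportional to $n$. It is shown below that the coefficients can then shift the null distribution of a determinant statistic at leading order. The shift can nevertheless be removed using only the scalar function
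$$g(\theta)=2\sum_{r\ge1}\tau_r\cos r\theta,\qquad \tau_r=\sum_i\lambda_i^r . \tag{2}$$
The method is to compute the autocovariances from a subset of the Fourier frequencies whose density, apart from a factor $2\pi$, is a constant plus $g$.

Earlier work is reviewed in the next two subsections. Section 2 gives the assumptions and the statistic. Its exact distribution at random frequencies is found in Theorem 1 and transferred to fixed frequencies in Theorem 2. The main result, Theorem 3, shows that a feasible test is asymptotically valid, uniformly over uniformly stable Gaussian models with $k(m+1)+\max g\le(1-\varepsilon)n$. Section 3 shows that thinning cannot in general be omitted and that the test has the optimal detection rate.

### 1.1 Generalized variance portmanteau tests

The tests of Hosking (1980) and Li and McLeod (1981) add up squared residual autocorrelations. Peña and Rodríguez (2002) used instead the determinant of their Toeplitz matrix. Mahdi and McLeod (2012) extended this to vector series with $\mathfrak D_m=-n\log\det\hat{\mathfrak R}_m$, where $\hat{\mathfrak R}_m$ is the block Toeplitz matrix of standardized residual autocorrelations.

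Mahdi and McLeod factored the determinant into generalized variances of successive linear predictors. For fixed $k$ they obtained a weighted chi-square limit that depends on the coefficients. They recommended a Monte-Carlo test, and their bivariate simulations suggested that nuisance parameters have little effect on it. For $k=1$, approximate distributions of sample partial autocorrelations go back to Daniels (1956).

### 1.2 High-dimensional tests

Tests that an observed high-dimensional series is white noise include those of Li et al. (2019) and Chang et al. (2026). Consistent fitting of a large VAR generally requires structure such as sparsity (Basu and Michailidis, 2015). Exact tests of a different kind can be built for Gaussian Markov series by conditioning on part of the observations (Ogawara, 1951), but they do not describe the sample partial autocorrelations.

The closest work concerns cointegration with $k$ proportional to $n$. Onatski and Wang (2018) found first-order limits for canonical correlations when the error-correction coefficients have rank $o(k)$. Bykhovskaya and Gorin (2022, 2023) obtained Jacobi and Tracy–Widom laws when those coefficients vanish. I know of no earlier null distribution for sample partial autocorrelations in this regime with unknown coefficients of full rank.

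Several ideas are borrowed.

- Replacing the lag operator by a random rotation, and then using rigidity of its eigenvalues, is due to Bykhovskaya and Gorin. That comparison gives errors of order $n^{-1+o(1)}$ in each root. This is too large for a log determinant, so a further cancellation is needed here.
- Independence of the partial autocorrelations, or Verblunsky coefficients, of a Haar matrix is due to Killip and Nenciu (2004). Gamboa and Rouault (2014) give a matrix version, and Bourgade et al. (2009) use a different change of measure.
- Mikusheva and Sølvsten (2024) showed that traces of lagged projection matrices, analogous to $\tau_r$, govern the bias of least squares with many autocorrelated regressors.
- The weights in Step 2 below have the form used by Niu et al. (2025) to remove inversion bias. The taper is a smooth orthogonal periodization (Wickerhauser, 1993). Adding noise to weaken the effect of a data-based choice is a device of selective inference (Tian and Taylor, 2018).

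## 2 New Portmanteau Test

To include VARMA alternatives, the assumptions are stated for $Z_t=\Psi(B)a_t$ with $\Psi(0)=I$ and $a_t$ as above. Under the null hypothesis $\Psi=\Phi^{-1}$. For $1\le\ell\le m+1$, put $x_t=(Z_t',\dots,Z_{t-\ell+1}')'$ and
$$K_\ell(\theta)=\sum_{r\in\mathbb Z}\operatorname{Cov}(x_{t+r},x_t)\cos r\theta,\qquad \Omega_\ell=\operatorname{Cov}(x_t)=\frac1\pi\int_0^\pi K_\ell(\theta)\,d\theta .$$
The matrix $K_\ell(\theta)$ is the real part of a spectral density, so it is non-negative definite. In general define $g$ and $\tau_r$ by
$$g(\theta)=\operatorname{tr}\{\Omega_m^{-1}K_m(\theta)\}-km=2\sum_{r\ge1}\tau_r\cos r\theta .$$
Under eqn. (1), with $\ell\ge\max(p,1)$ and $r\ge0$, we have $\operatorname{Cov}(x_{t+r},x_t)=A^r\Omega_\ell$, where $A$ is the companion matrix. So this definition agrees with eqn. (2), and
$$\operatorname{tr}\{\Omega_\ell^{-1}K_\ell(\theta)\}=k\ell+g(\theta),\qquad \ell\ge\max(p,1). \tag{3}$$

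Fix $\kappa>1$ and $0<\varepsilon<1/2$. The dimension and the model may vary with $n$, subject to two conditions.

**(A1)** $\Psi(z)$ is analytic and invertible for $|z|\le1+1/\kappa$, and there $\|\Sigma^{-1/2}\Psi(z)^{\pm1}\Sigma^{1/2}\|\le\kappa$.

**(A2)** $k(m+1)+\max_\theta g(\theta)\le(1-\varepsilon)n$.

For a VAR($p$) with all $|\lambda_i|\le\lambda$, condition (A2) holds if $k\{m+1+2p\lambda/(1-\lambda)\}\le(1-\varepsilon)n$.

The positive constants $c,C$ depend only on $m,\kappa,\varepsilon$. The length $n$ is taken sufficiently large, and asymptotic statements are uniform over the models considered. Matrix norms and error terms refer to the operator norm, except for the Frobenius norm $\|\cdot\|_F$.

The procedures are equivariant under nonsingular linear transformations of $Z_t$, so the proofs take $\Sigma=I$. Then (A1) gives
$$cI\le\Omega_\ell\le CI,\qquad \|\operatorname{Cov}(x_{t+r},x_t)\|\le Ce^{-c|r|},\qquad |\tau_r|\le Cke^{-cr}. \tag{4}$$
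Also $g\ge-km$ and $\max g\ge0$.

A *design* is a list of frequencies $\theta_1\le\dots\le\theta_N$ in $[0,\pi]$. Put $\nu=2N$. Given ordinates $W_j\in\mathbb C^k$, let $Y_j$ be the $k\ell\times2$ matrix whose columns are the real and imaginary parts of $(1,e^{-\mathrm i\theta_j},\dots,e^{-\mathrm i(\ell-1)\theta_j})'\otimes W_j$. Then
$$T_\ell=\sum_{j=1}^NY_jY_j'$$
is block Toeplitz, with $(a,b)$ block $\sum_j\operatorname{Re}(e^{\mathrm i(b-a)\theta_j}W_jW_j^*)$. Set $\det T_0=1$.

Partition the Schur complement of the middle $\ell-1$ blocks of $T_{\ell+1}$ into four $k\times k$ blocks $A_{ab}$. The partial autocorrelation matrix is $\Pi_\ell=A_{11}^{-1/2}A_{12}A_{22}^{-1/2}$. Its singular values $\rho_{\ell,1}\ge\dots\ge\rho_{\ell,k}$ are the partial canonical correlations. On matrices with spectrum in $[c,C]$, the map from $T_{\ell+1}$ to $\Pi_\ell$ is Lipschitz in both norms, and $\|\Pi_\ell\|$ is bounded away from one.

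The generalized residual sum of squares of order $\ell$, and its successive ratios, are
$$V_\ell=\frac{\det T_{\ell+1}}{\det T_\ell},\qquad \Lambda_\ell=\frac{V_\ell}{V_{\ell-1}}=\det(I-\Pi_\ell'\Pi_\ell).$$
The proposed statistic is
$$\mathfrak D_{p,m}=-\nu\sum_{\ell=p+1}^m\log\frac{V_\ell}{V_p}=-\nu\sum_{\ell=p+1}^m(m+1-\ell)\log\Lambda_\ell . \tag{5}$$
For $p=0$ this is the Mahdi–McLeod determinant formed from these autocovariances. For $p>0$ it is a partial autocorrelation analogue of their residual statistic.

The distribution theory is first developed in the *frequency model*
$$W_j=\Psi(e^{-\mathrm i\theta_j})\Sigma^{1/2}\xi_j, \tag{6}$$
where the real and imaginary parts of the $\xi_j$ are independent $N(0,I_k)$ vectors, independent of the design. In this model $EY_jY_j'=2K_\ell(\theta_j)$. Lemma 3 connects it with the observed series.

### 2.1 Exact distribution at random frequencies

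Put $\nu_\ell=\nu-k(\ell-1)$. Conditions (A1) and (A2) are not needed for the first result.

**Theorem 1.** *Assume eqn. (6) with $\Psi=\Phi^{-1}$ and $\nu\ge k(m+1)$. Let the design be random with density proportional to*
$$\prod_{i<j}(\cos\theta_i-\cos\theta_j)^2\prod_{j=1}^N|D(e^{\mathrm i\theta_j})|^{-2}. \tag{7}$$
*Then $V_p,\Pi_{p+1},\dots,\Pi_m$ are independent, and $\Pi_\ell$ is distributed as a $k\times k$ corner of a Haar orthogonal matrix of order $\nu_\ell$. Moreover, with independent factors in each product,*
$$\Lambda_\ell\sim\prod_{i=1}^k\operatorname{Beta}\Big(\frac{\nu-k\ell-i+1}2,\frac k2\Big)\quad(p<\ell\le m),\qquad \frac{V_p}{\det\Sigma}\sim\prod_{i=1}^k\chi^2_{\nu-kp-i+1}. \tag{8}$$

*Proof.* Let $dS$ be Haar measure on $SO(\nu)$ and $d\mathbf Z$ Lebesgue measure on $\nu\times k$ matrices. Consider the measure
$$\exp\Big\{-\tfrac12\Big\|\mathbf Z-\sum_{r=1}^pS^r\mathbf Z\Phi_r'\Big\|_F^2\Big\}\,dS\,d\mathbf Z . \tag{9}$$
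In a suitable orthonormal basis, $S$ consists of $N$ plane rotations through angles $-\theta_j$. By Weyl's formula the $\theta_j$ have density proportional to $\prod_{i<j}(\cos\theta_i-\cos\theta_j)^2$ under $dS$.

In this basis, regard the $j$th pair of rows of $\mathbf Z$ as the real and imaginary parts of $W_j'$. The exponent in eqn. (9) becomes $-\frac12\sum_j\|\Phi(e^{-\mathrm i\theta_j})W_j\|^2$, and integration over $W_j$ gives $(2\pi)^k|D(e^{\mathrm i\theta_j})|^{-2}$. After normalization, eqn. (9) therefore yields eqns. (6, 7). The matrix $T_\ell$ is the Gram matrix of $[\mathbf Z,S\mathbf Z,\dots,S^{\ell-1}\mathbf Z]$.

First omit the exponential factor and fix $\mathbf Z$ of full rank. Let $\mathcal F_\ell$ be generated by $\mathbf Z,\dots,S^\ell\mathbf Z$. Let $\mathcal V$ be the column span of $\mathbf Z,\dots,S^{\ell-2}\mathbf Z$, which is $\{0\}$ if $\ell=1$. Revealing the action of $S$ successively shows that, given $\mathcal F_{\ell-1}$, $S$ is uniform among rotations with the prescribed action on $\mathcal V$.

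Let $F$ be the orthonormal polar factor of the residual of $\mathbf Z$ on $S\mathcal V$. Let $F_1$ be that of the residual of $S^{\ell-1}\mathbf Z$ on $\mathcal V$. Both are $\mathcal F_{\ell-1}$-measurable, and $\Pi_\ell=F'SF_1$. Conditionally, $SF_1$ is a uniform $k$-frame in $(S\mathcal V)^\perp$, whose dimension is $\nu_\ell\ge2k$.

Hence $\Pi_\ell$ is independent of $\mathcal F_{\ell-1}$ and has the corner distribution. Its density is proportional to
$$\det(I-\Pi'\Pi)^{(\nu_\ell-2k-1)/2},\qquad \|\Pi\|<1 \tag{10}$$
(Eaton, 1989, Ch. 7). Since $\|\Pi_\ell\|<1$ almost surely, the full ranks used in this argument hold by induction.

The exponential factor in eqn. (9) is $\mathcal F_p$-measurable, so it changes no conditional distribution given $\mathcal F_p$. This proves the assertions about $\Pi_\ell$ for $\ell>p$, and the independence. The singular values of the corner are distributed as the canonical correlations of two independent $k$-variate normal samples of size $\nu_\ell$ with known zero means. So $\Lambda_\ell$ has Wilks' distribution, the first product in eqn. (8) (Anderson, 2003, §8.4).

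It remains to treat $V_p=\det(\mathbf Z'\mathbf Z)\prod_{\ell\le p}\Lambda_\ell$. The exponent in eqn. (9) is a function of $T_{p+1}$, and hence of $(\mathbf Z'\mathbf Z,\Pi_1,\dots,\Pi_p)$. This function does not involve $\nu$. Under $d\mathbf Z$, the matrix $\mathbf Z'\mathbf Z$ has density proportional to $\det(\mathbf Z'\mathbf Z)^{(\nu-k-1)/2}$.

By eqn. (10), increasing $N$ by an integer $s$ therefore multiplies the joint density by a constant times $V_p^s$. Thus $EV_p^s$ equals $\mathcal I_{N+s}/\mathcal I_N$ times a factor free of $\Phi$, where $\mathcal I_N$ is the integral of eqn. (7) over ordered designs.

By Heine's formula, $\mathcal I_N$ is the product of the squared norms of the monic orthogonal polynomials in $\cos\theta$, of degrees $0,\dots,N-1$, for the weight $|D(e^{\mathrm i\theta})|^{-2}d\theta$. When $2j>kp$, the orthonormal polynomial of degree $j$ is
$$\varphi_j(\theta)=\sqrt{2/\pi}\,\operatorname{Re}\{e^{\mathrm ij\theta}D(e^{-\mathrm i\theta})\} \tag{11}$$
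(Szegő, 1975, Theorem 2.6). Its leading coefficient $\sqrt{2/\pi}\,2^{j-1}$ does not depend on $\Phi$. Since $2N>kp$, all moments of $V_p$ are free of $\Phi$.

Write $\|\xi\|^2=\sum_j\|\xi_j\|^2$. By homogeneity, $V_p/\|\xi\|^{2k}$ is independent of $\|\xi\|$. It lies in $[0,1]$, because the least squares residual matrix is dominated by $\sum_j\operatorname{Re}\xi_j\xi_j^*$. Its moments are free of $\Phi$ and determine its law, so the law of $V_p$ is free of $\Phi$.

Finally take $\Phi(z)=I$. Then $\det(\mathbf Z'\mathbf Z)\sim\prod_i\chi^2_{\nu-i+1}$, and the independent beta products hold at every lag. The identity $\chi^2_{a+b}\operatorname{Beta}(a/2,b/2)\sim\chi^2_a$ completes the proof. ∎

The distribution of $\mathfrak D_{p,m}$ given by eqns. (5, 8) is called the *reference law*.

### 2.2 Asymptotic distribution at balanced frequencies

From now on, designs satisfy
$$k(m+1)+\varepsilon n/2\le\nu\le n . \tag{12}$$
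Put $\mu(\theta)=\nu+g(\theta)$ and $\mathcal N(x)=(2\pi)^{-1}\int_0^x\mu(\theta)\,d\theta$. Then $cn\le\mu\le Cn$ and $\mathcal N(\pi)=N$.

For $1\le\Delta\le\sqrt n$, a design is *$\Delta$-balanced* if $|\mathcal N(\theta_j)-j|\le\Delta$ for all $j$. Two such designs with the same $N$ differ by at most $C\Delta/n$ in each coordinate, and their convex combinations are $\Delta$-balanced. For a matrix function $\psi$ with Lipschitz constant $O(1)$, comparison on each quantile interval of $\mathcal N$ gives
$$2\sum_j\psi(\theta_j)=\frac1\pi\int_0^\pi\psi\mu\,d\theta+O(\Delta). \tag{13}$$

A design is *regular* if every interval of length $x$ contains at most $C(nx+\sqrt n)$ of its frequencies. Balanced designs and the Fourier grid are regular.

The next two lemmas assume (A1), eqn. (6), a fixed regular design and $1\le\ell\le m+1$. Write $T_\ell=X'X$, where $X$ has row pairs $Y_j'$. A $k\ell\times2$ matrix $\tilde Y_j$ is said to have *size $\sigma$* if it is a real-linear function of $\xi_j$ with $\|\tilde Y_j\|_F\le\sigma\|\xi_j\|$. Both $Y_j$ and its derivative $\dot Y_j$ in $\theta_j$ have size $C$.

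**Lemma 1.** *With probability at least $1-Ce^{-cn}$, the eigenvalues of $T_\ell$ lie in $[cn,Cn]$, and this remains true after deleting any one frequency.*

*Proof.* Let $\tilde X$ have row pairs $\tilde Y_j'$ of size $\sigma$. For a unit vector $q$, the vector $\tilde Xq$ is normal with covariance at most $\sigma^2I$. A chi-square tail bound over a $1/2$-net of cardinality $5^{k\ell}$ gives
$$P(\|\tilde X\|>C\sigma\sqrt n)\le e^{-n}. \tag{14}$$
This proves the upper bound.

Split $q$ into blocks $q_0,\dots,q_{\ell-1}$. The $j$th pair of entries of $Xq$ is $N(0,s_j^2I_2)$, independently over $j$, where
$$s_j^2\ge cQ(\theta_j),\qquad Q(\theta)=\Big\|\sum_aq_ae^{-\mathrm ia\theta}\Big\|^2 .$$
The trigonometric polynomial $Q$ has degree at most $m$ and mean one. By the Fejér–Riesz theorem, $Q=Q_0\prod_i|e^{\mathrm i\theta}-z_i|^2$ with at most $m$ factors, $|z_i|\le1$ and $Q_0\ge4^{-m}$.

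Remove a short fixed arc around each $\arg z_i$. By regularity, $s_j\ge c$ for $N_1$ indices, where $2N_1-k\ell\ge\varepsilon n/4$. This also holds after one deletion. Bounding the normal density gives $P(\|Xq\|\le t\sqrt n)\le(Ct)^{2N_1}$.

On the event $\|X\|\le C\sqrt n$, it suffices to consider a net of $(C/t)^{k\ell}$ unit vectors. The union bound is at most $C^nt^{\varepsilon n/4}$, which is exponentially small for a small constant $t$. ∎

The second lemma is a deterministic equivalent of the kind studied by Hachem et al. (2007). It is proved here because its errors must be uniform in $k$. For fixed weights $w_j\in[c,C]$ and $\eta\ge1/n$, put $n_\eta=n+\eta$ and
$$G=\Big(\eta I+\sum_jw_jY_jY_j'\Big)^{-1},\qquad \bar G=EG,\qquad e_j=\operatorname{tr}\bar GK_\ell(\theta_j),$$
$$u_j=\frac{w_j}{1+w_je_j},\qquad M_\ell(u)=2\sum_ju_jK_\ell(\theta_j).$$
Unless stated otherwise, $\eta=1/n$.

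**Lemma 2.** *Let the $\tilde Y_j$ have size $\sigma$, and let $A$ be a fixed matrix.*

*(a) For all $\eta\ge1/n$,*
$$E\operatorname{tr}(Y_j'G\tilde Y_j)=\frac{\operatorname{tr}(\bar G\,E\tilde Y_jY_j')}{1+w_je_j}+O(\sigma k/n_\eta^2).$$

*(b) For all $\eta\ge1/n$, $\operatorname{tr}A[\bar G-\{\eta I+M_\ell(u)\}^{-1}]=O(\|A\|k/n_\eta^2)$.*

*(c) Let $cnI\le H\le CnI$, $e_j^H=\operatorname{tr}H^{-1}K_\ell(\theta_j)$ and $u_j^H=w_j/(1+w_je_j^H)$. If $\|H-M_\ell(u^H)\|\le\Delta$ with $\Delta\ge1$, then $\operatorname{tr}A(\bar G-H^{-1})=O(\|A\|k\Delta/n^2)$.*

*(d) For $2\le q\le n^{1/4}$, the sum $\Xi=\sum_j\operatorname{tr}(Y_j'G\tilde Y_j)$ satisfies $\|\Xi-E\Xi\|_{L^q}\le C\sigma\sqrt{qk/n}$.*

*Proof.* Take $\sigma=1$. Let $G_j$ be $G$ with term $j$ deleted. Both have norm at most $1/\eta$. Lemma 1 then shows that $\|G\|$ and $\|G_j\|$ are $O(1/n_\eta)$, and $\|X\|$ is $O(\sqrt n)$, in $L^q$ for $q\le\sqrt n$. It follows that $0\le e_j\le C$, $c\le u_j\le C$ and $M_\ell(u)\ge c\,ET_\ell\ge cnI$.

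(a) Put $U=Y_j'G_jY_j$ and $\tilde U=Y_j'G_j\tilde Y_j$. The Woodbury identity gives
$$Y_j'G\tilde Y_j=(I+w_jU)^{-1}\tilde U,\qquad G_j-G=w_jG_jY_j(I+w_jU)^{-1}Y_j'G_j .$$
The second matrix is non-negative definite, with trace $O(k/n_\eta^2)$ in $L^2$. For $\|A\|\le C$, the Efron–Stein inequality then gives
$$\operatorname{Var}(\operatorname{tr}AG)\le Cnk^2/n_\eta^4\le Ck/n_\eta^2 .$$
The same bound holds for $\operatorname{tr}AG_j$.

Given $G_j$, each entry of $U$ or $\tilde U$ is a quadratic form in $2k$ standard normal variables, with matrix of norm at most $C\|G_j\|$. Its conditional mean has the form $\operatorname{tr}AG_j$ with $\|A\|\le C$. Each entry therefore has mean $O(1)$ and variance $O(k/n_\eta^2)$.

The law of $Y_j$ is invariant under right multiplication by plane rotations. Hence $EU$ is a multiple of the identity, equal to $e_jI+O(k/n_\eta^2)$. Also $E\operatorname{tr}\tilde U=\operatorname{tr}(\bar GE\tilde Y_jY_j')+O(k/n_\eta^2)$.

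The map $U\mapsto(I+w_jU)^{-1}$ has bounded first and second derivatives on non-negative definite matrices. Its mean is therefore $(1+w_je_j)^{-1}I+O(k/n_\eta^2)$, and its covariances with $\tilde U$ are $O(k/n_\eta^2)$. This proves (a).

(b) Put $A_1=A\{\eta I+M_\ell(u)\}^{-1}$. Then
$$\operatorname{tr}A_1=\eta\operatorname{tr}A_1G+\sum_jw_j\operatorname{tr}(Y_j'GA_1Y_j).$$
Take expectations and apply (a) with $\tilde Y_j=A_1Y_j$. The right side becomes $\operatorname{tr}\bar GA+O(n\|A_1\|k/n_\eta^2)$, and $\|A_1\|\le C\|A\|/n$.

(c) Let $s$ be the largest of the ratios $u_j^H/u_j=(1+w_je_j)/(1+w_je_j^H)$, all of which lie in $[c,C]$. Then $M_\ell(u)\ge M_\ell(u^H)/s$, while $M_\ell(u^H)^{-1}=H^{-1}+O(\Delta/n^2)$. By (b), $e_j\le se_j^H+Ck\Delta/n^2$. At an index attaining the maximum,
$$s(1+w_je_j^H)\le1+sw_je_j^H+Ck\Delta/n^2,$$
so $s\le1+Ck\Delta/n^2$. In the same way, the smallest ratio is at least $1-Ck\Delta/n^2$. Hence $M_\ell(u)=H+O(\Delta)$, and (b) gives the result.

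(d) Here $\Xi=\operatorname{tr}(XG\tilde X')$. Differentiating the three factors in $\xi$ gives
$$\|\nabla\Xi\|\le C\|\xi\|(\|G\|+\|X\|^2\|G\|^2),$$
which is $O(\sqrt{k/n})$ in $L^q$. Now use the Gaussian inequality $\|\Xi-E\Xi\|_{L^q}\le C\sqrt q\,\|\nabla\Xi\|_{L^q}$ (Pisier, 1986, Theorem 2.2). ∎

**Theorem 2.** *Assume eqn. (6) for a VAR($p$) satisfying (A1). Let the design be fixed, satisfy eqn. (12) and be $\Delta$-balanced, with $\log^2n\le\Delta\le\sqrt n$. Then its statistics can be coupled with statistics $V_\ell^*,\Pi_\ell^*$ from the model of Theorem 1 so that*
$$\log V_\ell-\log V_\ell^*=O_p\Big(\frac kn\cdot\frac{\Delta}{\sqrt n}\Big)\quad(p\le\ell\le m),\qquad \|\Pi_\ell-\Pi_\ell^*\|=O_p(\Delta/n)\quad(p<\ell\le m).$$

*Proof.* Draw $\theta^*$ from eqn. (7), independently of $\xi$, and use the same $\xi$ for both designs.

We first show that $\theta^*$ is balanced. Put $\beta(\theta)=\pi\mathcal N(\theta)-\theta/2$. Since $\arg D(e^{-\mathrm i\theta})=\sum_r\tau_r\sin(r\theta)/r$, eqn. (11) shows that $\varphi_N/|D|$ and $\varphi_{N-1}/|D|$ equal $\sqrt{2/\pi}\cos\{\beta(\theta)\pm\theta/2\}$. By the Christoffel–Darboux formula, $\theta^*$ is a determinantal process with projection kernel
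$$\mathcal K(x,y)=\frac1{2\pi}\left[\frac{\sin\{\beta(x)-\beta(y)\}}{\sin\{(x-y)/2\}}+\frac{\sin\{\beta(x)+\beta(y)\}}{\sin\{(x+y)/2\}}\right].$$
We have $|\dot\beta|\le Cn$, and $\sin2\beta$ vanishes at $0$ and $\pi$. Consequently
$$\mathcal K(x,x)=\frac{\mu(x)}{2\pi}+O\{\min(n,1/\sin x)\},\qquad |\mathcal K(x,y)|\le C\min(n,|x-y|^{-1}).$$

The number of points in $[0,x]$ thus has mean $\mathcal N(x)+O(\log n)$ and variance $\int_0^x\!\int_x^\pi\mathcal K^2=O(\log n)$. Such a count is distributed as a sum of independent Bernoulli variables (Hough et al., 2006, Theorem 7). Bernstein's inequality at the $N$ quantiles of $\mathcal N$ shows that $\theta^*$ is $\log^2n$-balanced with probability tending to one. Condition on such a $\theta^*$.

Consider any design on the segment from $\theta^*$ to $\theta$. Take $w_j=1$, $\max(p,1)\le\ell\le m+1$ and $H=(\nu-k\ell)\Omega_\ell$. By eqn. (3),
$$1+\operatorname{tr}H^{-1}K_\ell(\theta)=\frac{\mu(\theta)}{\nu-k\ell}. \tag{15}$$
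Eqn. (13) now gives $M_\ell(u^H)=H+O(\Delta)$, so Lemma 2(c) applies. Use it with $A=K_\ell(\theta_j)$ and $A=\dot K_\ell(\theta_j)$. Since $\operatorname{tr}(\bar GE\dot Y_jY_j')=\operatorname{tr}\bar G\dot K_\ell(\theta_j)$, Lemma 2(a) yields
$$E\frac{\partial}{\partial\theta_j}\log\det(T_\ell+n^{-1}I)=2E\operatorname{tr}(Y_j'G\dot Y_j)=\frac{2\dot\mu(\theta_j)}{\mu(\theta_j)}+O(k\Delta/n^2).$$

Integrate along the segment. Each frequency moves by $O(\Delta/n)$, so Lemma 2(d) bounds the fluctuation of the directional derivative by $C\sqrt k\,\Delta/n^{3/2}$ in $L^2$. Removing $n^{-1}I$ at the two endpoints costs $O_p(k/n^2)$. Hence
$$\log\det T_\ell-\log\det T_\ell^*=2\sum_j\log\frac{\mu(\theta_j)}{\mu(\theta_j^*)}+O_p\Big(\frac{k\Delta^2}{n^2}+\frac{\sqrt k\,\Delta}{n^{3/2}}\Big).$$
This also holds for $\ell=p=0$, since then $g=0$. The sum on the right does not depend on $\ell$, so it cancels in $\log V_\ell$. This proves the first assertion.

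By eqn. (14), $\|X-X^*\|=O_p(\Delta/\sqrt n)$, so $\|T_{\ell+1}-T_{\ell+1}^*\|=O_p(\Delta)$. Lemma 1 and the Lipschitz property of $\Pi_\ell$ give the second assertion. ∎

Eqn. (15) explains the design. A fit of order $\ell\ge p$ uses up degrees of freedom with frequency profile $k\ell+g(\theta)$. A balanced design supplies $\nu+g(\theta)$, so the remainder is the same at every frequency.

### 2.3 Significance test

The function $g$ is unknown and the observed series is not circular. The following algorithm deals with both problems. Put $d=\lceil\log^2n\rceil$.

**Step 1:** Choose $L\in\{\lceil\sqrt n\rceil,\lceil\sqrt n\rceil+1\}$ so that $n_0=n-L=2J+1$ is odd. Define the taper
$$c_t=\begin{cases}\sin\{\pi t/(2L)\},&0\le t\le L,\\ 1,&L\le t\le n_0,\\ \cos\{\pi(t-n_0)/(2L)\},&n_0\le t\le n,\end{cases}$$
with $c_t=0$ elsewhere. At $\omega_j=2\pi j/n_0$, $j=1,\dots,J$, compute the ordinates $W_j=\sqrt{2/n_0}\sum_tc_tZ_te^{-\mathrm it\omega_j}$.

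**Step 2:** For $b\in\mathbb Z^d$, put $g_b(\theta)=2\sum_{r=1}^db_r\cos r\theta$ and $h_b=(km+g_b)/n_0$. Call $b$ admissible if $\max|h_b|\le1-\varepsilon/2$. Using all $J$ frequencies, $\ell=m$ and weights $w_j=1/\{1-h_b(\omega_j)\}$, compute the leverages and the criterion
$$\hat h_j=\frac{w_j}2\operatorname{tr}\Big\{Y_j'\Big(\sum_iw_iY_iY_i'\Big)^{-1}Y_j\Big\},\qquad R(b)=\max_{0\le r\le d}\Big|\sum_j\{w_j(1-\hat h_j)-1\}\cos r\omega_j\Big| .$$
Let $\hat b$ minimize $R(b)$ over admissible $b$.

**Step 3:** Draw $\zeta$ uniformly from $\{-d^3,\dots,d^3\}^d$, independently of the data, and put $\tilde b=\hat b+\zeta$.

**Step 4:** Let $\nu=2N$ be the largest even integer not exceeding $n_0-\max g_{\tilde b}$. If $\nu<k(m+1)$, stop and report the p-value one. Otherwise put $\tilde{\mathcal N}(x)=(2\pi)^{-1}\int_0^x(\nu+g_{\tilde b})$. For $i=1,\dots,N$, retain the smallest $\omega_j$ with $\tilde{\mathcal N}(\omega_j)\ge i-1/2$, and call it $\theta_i$.

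**Step 5:** Compute $\mathfrak D_{p,m}$ from the retained ordinates, without weights. The p-value $\hat{\mathsf p}$ is its upper tail probability under the reference law with this $\nu$.

In Step 4 the derivative of $\tilde{\mathcal N}$ is at most $n_0/(2\pi)$. Hence $\tilde{\mathcal N}(\omega_J)\ge N-1/2$ and $i-1/2\le\tilde{\mathcal N}(\theta_i)<i+1/2$. So the retained frequencies exist and are distinct.

**Lemma 3.** *Assume (A1) and (A2).*

*(a) The ordinates in Step 1 follow eqn. (6), at the design $\omega_1,\dots,\omega_J$, up to $O(n^{-1/4})$ in total variation.*

*(b) Up to $o(1)$ in total variation, Steps 1–4 produce a random $C\log^8n$-balanced design satisfying eqn. (12), with ordinates that follow eqn. (6) given the design.*

*Proof.* (a) The ordinates are the Fourier transform of the folded series $Z_t^\circ=\sum_{s\equiv t}c_sZ_s$, where congruences are modulo $n_0$. Write $\Gamma(r)=\operatorname{Cov}(Z_{t+r},Z_t)$. Since $\sum_{s\equiv t}c_s^2=1$,
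$$\operatorname{Cov}(Z_v^\circ,Z_t^\circ)=\sum_{r\equiv v-t}\Gamma(r)(1-\epsilon_{t,r}),\qquad \epsilon_{t,r}=\tfrac12\sum_{s\equiv t}(c_{s+r}-c_s)^2 .$$
Here $\epsilon_{t,r}\le Cr^2/L^2$ and $\sum_t\epsilon_{t,r}\le Cr^2/L$. Omitting the $\epsilon_{t,r}$ changes the covariance matrix, in Frobenius norm, by at most
$$C\sqrt k\,L^{-3/2}\sum_rr^2\|\Gamma(r)\|=O(n^{-1/4}).$$
The resulting matrix is block circulant with spectrum in $[c,C]$, and under it the ordinates follow eqn. (6) exactly. The Kullback–Leibler divergence between the two normal laws is $O(n^{-1/2})$. Pinsker's inequality proves (a).

(b) By (a), we may assume eqn. (6). For each admissible $b$, let $u_j,e_j$ be as in Lemma 2 with the weights of Step 2. Put
$$\bar R(b)=\max_{0\le r\le d}\Big|\sum_j(u_j-1)\cos r\omega_j\Big| .$$
On the event of Lemma 1, replacing the inverse in $\hat h_j$ by $G$ changes $R(b)$ by $O(k/n^2)$, for all $b$ at once. After this replacement, Lemma 2(a) gives $w_j(1-E\hat h_j)=u_j+O(k/n^2)$.

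There are at most $(2n+1)^d$ admissible vectors. Lemma 2(d) with $q=\log^4n$, Markov's inequality and a union bound show that, with probability tending to one,
$$\max_b|R(b)-\bar R(b)|\le Cd. \tag{16}$$

Let $b^0$ be a nearest integer vector to $(\tau_1,\dots,\tau_d)$, and put $h=(km+g)/n_0$. By eqn. (4), $h_{b^0}=h+O(d/n)$, so $b^0$ is admissible by (A2). Also $2\sum_jK_m(\omega_j)=n_0\Omega_m+O(1)$.

For $b=b^0$ and $H=n_0\Omega_m$, we have $e_j^H=h(\omega_j)$ and $u_j^H=1+O(d/n)$. Lemma 2(c) gives $u_j=1+O(d/n)$, so $\bar R(b^0)\le Cd$. Thus $\bar R(\hat b)\le Cd$ on the event in eqn. (16).

Now take any admissible $b$ with $\bar R(b)\le Cd$. The cosine coefficients of $K_m$ decay geometrically, so $\sum_j(u_j-1)K_m(\omega_j)=O(d)$. Hence $M_m(u)=n_0\Omega_m+O(d)$, and Lemma 2(b) gives $e_j=h_{b^0}(\omega_j)+O(d/n)$. Since $1/u_j=1-h_b(\omega_j)+e_j$,
$$u_j-1=\frac{u_j}{n_0}\{g_{b-b^0}(\omega_j)+O(d)\}.$$
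Multiply by $g_{b-b^0}(\omega_j)$ and sum over $j$. The left side is at most $2\|b-b^0\|_1\bar R(b)$. By discrete orthogonality, $n_0^{-1}\sum_jg_{b-b^0}(\omega_j)^2$ lies between constant multiples of $\|b-b^0\|_2^2$. Therefore
$$\|b-b^0\|_2^2\le Cd^{3/2}\|b-b^0\|_2 .$$
It follows that $\|\hat b-b^0\|_1\le Cd^2$ with probability tending to one.

Given such data, the laws of $\hat b+\zeta$ and $b^0+\zeta$ differ by at most $Cd^2/(2d^3+1)=o(1)$ in total variation. We may therefore replace $\tilde b$ by $b^0+\zeta$, which is independent of the data. For every $\zeta$, $\max|g_{b^0+\zeta}-g|\le3d^4$. So the design is $Cd^4$-balanced, and (A2) gives eqn. (12). ∎

**Theorem 3.** *Let $\mathcal P_n$ be the set of Gaussian VAR($p$) models, of any dimension $k\ge1$, that satisfy (A1) and (A2). The following statements hold for Steps 1–5 as $n\to\infty$.*

*(i) The p-value is asymptotically uniform:*
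$$\sup_{\mathcal P_n}\ \sup_{0\le\alpha\le1}|P(\hat{\mathsf p}\le\alpha)-\alpha|\to0 .$$

*(ii) The same holds with $\hat{\mathsf p}$ replaced by the distribution function of the chi-square product in eqn. (8), evaluated at $V_p/\det\Sigma$. Inverting this pivot gives asymptotic confidence intervals for $\det\Sigma$, valid uniformly over $\mathcal P_n$.*

*(iii) Along any sequence in $\mathcal P_n$ with $\liminf k/n>0$, and for each $p<\ell\le m$,*
$$\frac{\nu_\ell^{2/3}\{\rho_{\ell,1}^2-4y(1-y)\}}{\{16y(1-y)(1-2y)^4\}^{1/3}},\qquad y=k/\nu_\ell,$$
*converges in distribution to the Tracy–Widom law for the orthogonal ensemble.*

*Proof.* By Lemma 3 we may condition on the design and apply Theorem 2 with $\Delta=C\log^8n$. Then $\mathfrak D_{p,m}/\nu$ and $\log V_p$ differ by $o_p(k/n)$ from variables with the exact laws. It suffices to show that these laws give probability $o(1)$ to every interval of length $o(k/n)$. For $\mathfrak D_{p,m}/\nu$, by independence, it is enough to consider $\log\Lambda_m$.

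The variable $-\log\operatorname{Beta}(a,k/2)$ has density proportional to $e^{-ax}(1-e^{-x})^{k/2-1}$. Its variance is $\psi_1(a)-\psi_1(a+k/2)$, where $\psi_1$ is the trigamma function. By eqn. (12), each $a$ in eqn. (8) is of order $n$. So under the reference law,
$$ck^2/n^2\le\operatorname{Var}(\log\Lambda_\ell)\le Ck^2/n^2 . \tag{17}$$
For $k\ge2$ the density of $\log\Lambda_m$ is log-concave. It is therefore bounded by a constant over its standard deviation, that is, by $Cn/k$. For $k=1$ the density of $-\log\Lambda_m$ is at most $C\sqrt{n/x}$. Both bounds suffice for (i). The exact law of $\log V_p$ is log-concave with variance of order $k/n$, which gives (ii).

For the largest squared canonical correlation of two independent $k$-variate normal samples of size $\nu_\ell$, the limit in (iii) holds when $y$ stays in a compact subset of $(0,1/2)$ (Johnstone, 2008; Yang, 2022). The coupling error is $O_p(n^{-1}\log^8n)=o_p(n^{-2/3})$, which proves (iii). ∎

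**Remark 1.** The reference law can be simulated from independent beta variables. No model has to be simulated or refitted.

**Remark 2.** The effective length is $\nu=n-\max g+O_p(\sqrt n)$, so the fraction of data lost tends to zero when $k=o(n)$. Apart from the margin $\varepsilon$, condition (A2) says that enough frequencies remain for $T_{m+1}$ to be nonsingular.

**Remark 3.** The full grid satisfies $|\mathcal N(\omega_j)-j|\le1+\sum_r|\tau_r|/r$. If this sum is $o(\sqrt n)$, Theorem 2 and Lemma 3(a) give (i) and (ii) with Steps 2–4 omitted and $\nu=2J$. This covers all models in $\mathcal P_n$ with $k=o(\sqrt n)$. It also covers models of proportional dimension whose roots nearly cancel in the sums $\tau_r$.

## 3 Size and power

### 3.1 Type 1 error rate without thinning

Thinning is needed even for independent AR(1) series.

**Theorem 4.** *Let $p=1$, $\Phi_1=\phi I$ and $k/n\to y_0\in(0,1/(m+1))$. There is $\phi_0>0$ with the following property. For each fixed $0<\phi<\phi_0$ and each level $0<\alpha<1$, the test that uses all $J$ frequencies and the reference law rejects this true model with probability tending to one.*

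*Proof.* Conditions (A1) and (A2) hold with fixed constants for all small $\phi$. By Lemma 3(a), we may work in eqn. (6), with the same $\xi$ for every $\phi$. The matrix $K_\ell(\theta)$ depends on $\phi$ only through the factor
$$f_\phi(\theta)=|1-\phi e^{\mathrm i\theta}|^{-2}=1+2\phi\cos\theta+O(\phi^2).$$
Put $y=k/n_0$ and, for $1\le\ell\le m+1$,
$$a_\ell=1-\frac y{1-y(\ell-1)},\qquad\text{so that}\quad(1-a_\ell)(1-y\ell)=ya_\ell .$$
Let $H$ be $n_0-k\ell$ times the matrix $\Omega_\ell$ of the model with coefficient $a_\ell\phi I$. Eqn. (3) for that model gives
$$e_j^H=\frac{f_\phi(\omega_j)}{f_{a_\ell\phi}(\omega_j)}\cdot\frac{y\ell+2ya_\ell\phi\cos\omega_j}{1-y\ell}+O(\phi^2).$$
By the choice of $a_\ell$,
$$\frac1{1+e_j^H}=(1-y\ell)\frac{f_{a_\ell\phi}(\omega_j)}{f_\phi(\omega_j)}+O(\phi^2).$$
Thus Lemma 2(c) applies with $\Delta=C(n\phi^2+1)$, and
$$\frac{e_j}{1+e_j}=y\ell+2ya_\ell\phi\cos\omega_j+O(\phi^2+1/n).$$
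Since $\partial_\phi\log f_\phi=2\sum_{r\ge1}\phi^{r-1}\cos r\theta$, Lemma 2(a, d) gives, with errors bounded in $L^2$,
$$\partial_\phi\log\det(T_\ell+n^{-1}I)=2\sum_j\frac{e_j}{1+e_j}\partial_\phi\log f_\phi(\omega_j)+O(1)=2ka_\ell\phi+O(n\phi^2+1).$$
On integrating, $-\log\Lambda_\ell$ exceeds its value at $\phi=0$ by
$$k\phi^2(2a_\ell-a_{\ell-1}-a_{\ell+1})+O(n\phi^3)+O_p(1),\qquad 2\le\ell\le m .$$
The sequence $a_\ell$ is strictly concave, so for small fixed $\phi>0$ this excess is positive and of order $n$. At $\phi=0$ the grid is balanced. There, by Theorem 2 and eqn. (17), $\mathfrak D_{1,m}/\nu$ is within $O_p(1)$ of its critical value. ∎

### 3.2 Power

Let $\Sigma_\ell$ be the error covariance matrix of the best linear predictor of $Z_t$ from its previous $\ell$ values. The gain from the omitted lags is measured by
$$\delta=\log(\det\Sigma_p/\det\Sigma_m).$$

**Theorem 5.** *(i) For any sequence of Gaussian processes satisfying (A1) and (A2) with $n\delta/k\to\infty$, the test of Section 2.3, at any fixed level $0<\alpha<1$, rejects with probability tending to one.*

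*(ii) Suppose $k(m+1)\le(1-2\varepsilon)n$, $\delta_n>0$ and $n\delta_n/k\to0$. For any sequence of tests, there are VAR($m$) processes satisfying (A1) and (A2), with $\delta=\delta_n$, against which the power is at most the rejection probability under standard Gaussian white noise plus $o(1)$.*

*Proof.* (i) By Lemma 3, we may assume eqn. (6) with a fixed $\Delta$-balanced design, $\Delta=C\log^8n$. Replace every $T_\ell$ by $T_\ell+n^{-1}I$. This preserves the block Toeplitz form and changes $\mathfrak D_{p,m}/\nu$ by $O_p(k/n^2)$.

We first obtain a variational bound for $F_\ell=E\log\det(T_\ell+n^{-1}I)$. Put
$$\mathcal L_\ell(u,\eta)=\log\det\{\eta I+M_\ell(u)\}+2\sum_j(u_j-1-\log u_j).$$
Let $u^\ell(\eta)$ be the vector in Lemma 2 with unit weights. Lemma 2(b) shows that $\partial\mathcal L_\ell/\partial u_j=O(k/n_\eta^2)$ at this vector. Also $|du_j^\ell/d\eta|\le E\operatorname{tr}G^2K_\ell(\theta_j)=O(k/n_\eta^2)$. Using Lemma 2(b) again with $A=I$,
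$$\frac d{d\eta}\big[E\log\det(T_\ell+\eta I)-\mathcal L_\ell\{u^\ell(\eta),\eta\}\big]=O(k/n_\eta^2).$$
The bracket tends to zero as $\eta\to\infty$, so it is $O(k/n)$ at $\eta=1/n$.

By the Cauchy–Binet formula, the determinant in $\mathcal L_\ell$ is a polynomial in $u$ with non-negative coefficients. Hence $\mathcal L_\ell$ is convex in the variables $\log u_j$. Together with the gradient bound, this gives
$$F_\ell\le\mathcal L_\ell(u,0)+O(k/n),\qquad u\in[c,C]^N, \tag{18}$$
with equality up to $O(k/n)$ at $u=u^\ell=u^\ell(1/n)$. For $\ell=0$ the inequality is trivial.

Next put $\bar F_\ell=F_\ell+(\nu-k\ell)\log(\nu-k\ell)$. For $1\le r\le m$, let $v^r=u^r/(\nu-kr)$, and substitute $u=(\nu-k\ell)v^r$ in eqn. (18). For constants $A_r,B_r$ not depending on $\ell$, this gives
$$\bar F_\ell\le\log\det M_\ell(v^r)+A_r+B_r\ell+O(k/n),\qquad 0\le\ell\le m+1, \tag{19}$$
with equality up to $O(k/n)$ at $\ell=r$.

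Let $\Pi_\ell(v)$ be the partial autocorrelation matrix of the block Toeplitz matrix $M_{\ell+1}(v)$. Then
$$2\log\det M_\ell(v)-\log\det M_{\ell-1}(v)-\log\det M_{\ell+1}(v)\ge\|\Pi_\ell(v)\|_F^2 .$$
Put $\gamma_\ell=2\bar F_\ell-\bar F_{\ell-1}-\bar F_{\ell+1}$. Taking $r=\ell$ in eqn. (19) gives $\gamma_\ell\ge-Ck/n$. Taking $r=m$ gives
$$\sum_{\ell=p+1}^m(\ell-p)\gamma_\ell=(m-p+1)\bar F_m-\bar F_p-(m-p)\bar F_{m+1}\ge\sum_{\ell=p+1}^m\|\Pi_\ell(v^m)\|_F^2-Ck/n. \tag{20}$$

By the definition of $g$, eqn. (15) holds for $\ell=m$ under every alternative. Lemma 2(c) and eqn. (13) then give $v_j^m=\{1+O(\Delta/n)\}/\mu(\theta_j)$ and $M_{m+1}(v^m)=\Omega_{m+1}+O(\Delta/n)$. So $\Pi_\ell(v^m)$ is within $C\sqrt k\,\Delta/n$, in Frobenius norm, of the population partial autocorrelation matrix.

The population matrices have norms bounded away from one, so their squared Frobenius norms at lags $p+1,\dots,m$ sum to at least $c\delta$. The right side of eqn. (20) is therefore at least $c\delta-Ck/n$.

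Write $E_0$ for expectation under the reference law. By eqn. (8), $E_0\log\Lambda_\ell$ is the second difference in $\ell$ of
$$\sum_{i=1}^{k\ell}E\log\chi^2_{\nu-i+1}=\nu\log\nu-(\nu-k\ell)\log(\nu-k\ell)-k\ell+O(k/n).$$
Combining this with eqn. (20) and $\gamma_\ell\ge-Ck/n$, the excess mean satisfies
$$\mathcal E=\frac{E\mathfrak D_{p,m}-E_0\mathfrak D_{p,m}}\nu=\sum_{\ell=p+1}^m(m+1-\ell)\gamma_\ell+O(k/n)\ge c\delta-Ck/n .$$
Thus $n\mathcal E/k\to\infty$.

It remains to bound the variance. On the event of Lemma 1, the derivative of $\Pi_\ell$ in any unit direction of $\xi$ has Frobenius norm at most $C/\sqrt n$. Hence
$$\|\nabla\log\Lambda_\ell\|^2\le C\|\Pi_\ell\|_F^2/n\le-C(\log\Lambda_\ell)/n .$$
Off that event the gradient is at most $Cn\|\xi\|$, which makes an exponentially small contribution. Since $E_0\mathfrak D_{p,m}/\nu\le Ck^2/n$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}(\mathfrak D_{p,m}/\nu)\le C(k^2/n^2+\mathcal E/n)=o(\mathcal E^2).$$
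By eqn. (17), the critical value for $\mathfrak D_{p,m}/\nu$ is within $O(k/n)$ of its reference mean. Chebyshev's inequality proves (i).

(ii) For a $k\times k$ permutation matrix $O$, consider $Z_t=\phi OZ_{t-m}+a_t$ with $\Sigma=(1-\phi^2)I$. Choose $\phi>0$ so that $-k\log(1-\phi^2)=\delta_n$. Then $\delta=\delta_n$ and $n\phi^2\to0$, and (A1) and (A2) hold for large $n$.

The sample has covariance $I+A_O$, where
$$A_O=\sum_{j\ge1}\phi^j\{Q^j\otimes O^j+(Q^j\otimes O^j)'\}$$
and $Q$ is the $n\times n$ shift by $m$ places. In particular $\|A_O\|\le3\phi$. Under white noise, the expected product of the likelihood ratios for $O$ and $\tilde O$ is
$$\det(I-A_OA_{\tilde O})^{-1/2}=\exp\{(n-m)\phi^2\operatorname{tr}(O'\tilde O)+r_n\},\qquad |r_n|\le Cnk\phi^4\to0 .$$
For independent uniform permutations, $\operatorname{tr}(O'\tilde O)$ is the number of fixed points of a uniform permutation. Its moment generating function is at most $\exp(e^t-1)$ for $t\ge0$. So the uniform mixture of these alternatives has chi-square divergence $o(1)$ from white noise. The average power of any test is then within $o(1)$ of its rejection probability under white noise, which proves (ii). ∎

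## 4 Concluding Remarks

For a Gaussian VAR of proportional dimension, the coefficient matrices are not negligible nuisance parameters. Theorem 4 shows that they can drive the size of a determinant test to one, even after the classical allowance for degrees of freedom. Under (A1) and (A2) their effect can be removed without estimating them consistently. It is enough to estimate $O(\log^2n)$ traces and select the frequencies accordingly. The classical distributions for independent normal samples then apply asymptotically.

The proofs use normal innovations, a fixed number of lags and roots bounded away from the unit circle. Moving average terms are allowed only under the alternative. For $p>0$ the results concern $\mathfrak D_{p,m}$ and not the residual statistic $\mathfrak D_m$.

The tuning sequences in Steps 2 and 3 were chosen to simplify the proofs and are too large for ordinary series lengths. The exhaustive search in Step 2 has up to $\exp\{O(\log^3n)\}$ candidates. No simulations are reported, and practical tuning and a faster search remain to be studied.
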